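\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Nb}{N_{\mathrm{b}}}
\newcommand{\Ns}{N_{\mathrm{s}}}
\newcommand{\nv}{n_{\mathrm{v}}}
\newcommand{\np}{n_{\mathrm{p}}}
\newcommand{\nc}{n_{\mathrm{c}}}
\newcommand{\eps}{\epsilon}
\newcommand{\ex}[1]{{\wedge^{#1}}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Limits of Sampling-Based $\ell_2$-Gain Analysis of Linear Parameter-Varying Systems}
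\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The finite-horizon $\ell_2$-gain of a Linear Parameter-Varying (LPV) system can be computed by enumerating exponentially many scheduling trajectories, or estimated by drawing trajectories at random. We determine how much can be saved by sampling. Let $\ell(\eps)$ be the shortest horizon whose exact gain is within $\eps$ of the infinite-horizon gain. Consider an exponentially stable system whose state matrix, corrected for feedthrough, is nonsingular, and any i.i.d.\ sampling law whose support contains a periodic trajectory that is not worst-case. We prove that, for every $\delta>0$, accuracy $\eps$ requires at least of the order of $\eps^{\delta}e^{c\ell(2\eps)}$ sampled values, with $c>0$ independent of $\eps$. Hence, for each such system with affine dependence on a polytope, the cost of enumeration at accuracy $2\eps$ is polynomial in the cost of sampling and $1/\eps$. This is a Lifshitz tail bound that needs no monotonicity, symmetry or irreducibility. For shifted-affine systems that satisfy two rank conditions, we prove a stronger bound for laws with a bounded density. When the finite-horizon gains converge at a power rate, these bounds give the exact order of the error of vertex sampling and of uniform sampling.
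\end{abstract}

\section{Introduction}
\IEEEPARstart{D}{irect} data-driven analysis establishes properties of a system from measured trajectories, with no intermediate model. For \emph{linear time-invariant} (LTI) systems, the Fundamental Lemma \cite{WRMM} reduces finite-horizon dissipativity \cite{MMR} to the definiteness of one data matrix \cite{RBKA,KBKA}. Verhoek et al.\ \cite{V} carried this approach over to \emph{linear parameter-varying} (LPV) systems, where the condition has to hold for every scheduling trajectory. They give three ways to check it: on exponentially many vertex trajectories, by a conservative S-procedure, or on randomly drawn trajectories \cite[Rem.~6]{V}.

The third test is cheap, and it becomes exact as the number of samples grows. Its speed of convergence was left open. This matters, because a sampled gain errs on the unsafe side. In the unbalanced disc example of \cite{V}, raising the horizon parameter from 12 to 25 moves the sampled gain only from 1.319 to 1.325, while the model-based infinite-horizon bound is 1.449. The usual guarantees for randomized analysis \cite{TBD} do not settle the question. They bound the probability that a fresh sample exceeds the estimate, and not the distance to the worst case.

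A related question has a long history in the theory of random Schr\"odinger operators. Eigenvalues near the edge of the spectrum typically require a long, nearly optimal stretch of the random medium, which makes them exponentially rare. This is called a \emph{Lifshitz tail} \cite{Ki}. The classical proofs use monotone dependence on the random variables, so that the optimal medium is known. Non-monotone models have been treated under reflection symmetry \cite{KN}, and for some of them the Lifshitz tail is absent \cite{BLS}; see also \cite{EM} for a dynamical version. The worst-case scheduling of an LPV system is in general unknown, and neither monotonicity nor symmetry is available. Transfer matrix methods \cite{BL,KLS} do not need these properties, but they require irreducibility of a matrix semigroup, which can fail at the spectral edge. We show that this requirement can be removed: if the finite-horizon gains do not converge exponentially, then this slow convergence itself supplies the irreducibility that is needed.

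Our contributions are the following:
\begin{enumerate}
\item[C1:] A lower bound on the cost of sampling from an arbitrary i.i.d.\ law, for every stable system that satisfies a nondegeneracy assumption. For affine dependence on a polytope, it shows that sampling is at most polynomially cheaper than enumeration (Theorem~\ref{thm:main}, Corollary~\ref{cor:enum});
\item[C2:] For shifted-affine systems that satisfy two rank conditions, a condition on the scheduling trajectory under which a finite-horizon gain bound remains valid for all time with no margin. It yields a stronger bound for laws with a bounded density, also under adaptive sampling (Theorem~\ref{thm:ext});
\item[C3:] The exact order of the sampling error when the finite-horizon gains converge at a power rate (Corollary~\ref{cor:rates}).
\end{enumerate}

Section~\ref{sec:problem} gives the problem setting. Section~\ref{sec:ham} studies the transfer matrices of worst-case trajectories, from which Section~\ref{sec:iid} derives C1. Section~\ref{sec:dens} provides C2 and C3. The examples in Section~\ref{sec:ex} show that two restrictions in C1 cannot be dropped, and Section~\ref{sec:concl} concludes. The facts that we use on random matrix products are stated in the Appendix.

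\subsection{Notation}
Vectors carry the Euclidean norm and matrices the induced norm. The spectral radius is $\rho(\cdot)$. The $j$th exterior power of $M$, i.e., the matrix of its $j\times j$ minors, is $\ex{j}M$, and $\ex{}M=\bigoplus_{j\ge0}\ex{j}M$. The letters $c$ and $K$ denote positive constants that may change from line to line. They may depend on the system and the sampling law, but not on horizons, sample sizes or accuracies. We write $f\asymp f'$ if $cf'\le f\le Kf'$.

\section{Problem setting}\label{sec:problem}
Consider the LPV system
\begin{equation}\label{eq:ss}
x_{k+1}=A_kx_k+B_ku_k,\qquad y_k=C_kx_k+D_ku_k,
\end{equation}
with $x_k\in\R^d$. Here $A_k=A(p_k)$, and similarly for $B,C,D$. These matrices depend continuously on the scheduling variable $p_k$, which varies freely in a compact set $\PP\subset\R^{\np}$. Switched systems are included. So are the \emph{shifted-affine} systems of \cite{V} with constant feedthrough,
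\begin{equation}\label{eq:io}
y_k+\sum_{i=1}^{n}a_i(p_{k-i})y_{k-i}=b_0u_k+\sum_{i=1}^{n}b_i(p_{k-i})u_{k-i},
\end{equation}
where $a_i(p_k)=a_{i,0}+\sum_{j=1}^{\np}a_{i,j}p_{k,j}$, and similarly for $b_i$. Indeed, $y_k=x^1_k+b_0u_k$ and $x^i_{k+1}=x^{i+1}_k-a_i(p_k)y_k+b_i(p_k)u_k$, with $x^{n+1}=0$, is a realization \eqref{eq:ss} with affine dependence on $p_k$.

\begin{definition}[Finite-horizon gains]
For $p\in\PP^L$, let $\cT(p)$ be the matrix that maps $u_{[1,L]}$ to $y_{[1,L]}$ when $x_1=0$, and let $g(p)=\|\cT(p)\|$. Put
\[
\gamma_L=\max_{p\in\PP^L}g(p),\qquad \gamma=\sup_L\gamma_L .
\]
If $\gamma<\infty$, put $\Delta_L=\gamma-\gamma_L$ and $\ell(\eps)=\min\{L:\Delta_L\le\eps\}$.
\end{definition}

Thus, $\gamma_L$ is the least $\sigma\ge0$ for which the system is $L$-dissipative with $(Q,S,R)=(\sigma^2I,0,-I)$. Restricting $p$ to a subinterval gives a submatrix of $\cT(p)$ and cannot increase $g$. In particular, $\gamma_L$ is nondecreasing. The gain of an infinite trajectory is the supremum of $g$ over its finite pieces.

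\begin{assumption}[Stability]\label{ass:stab}
There is a $\vartheta_0<1$ such that $\|A_k\cdots A_1\|\le K\vartheta_0^k$ for all $k$ and all $p\in\PP^k$.
\end{assumption}

Under this assumption, the maps from the input, the initial state and an additive state disturbance to $x$ and $y$ have $\ell_2$-norms that are bounded uniformly in $p$ and in the horizon. In particular, $\gamma<\infty$.

If the dependence is affine, then $\cT(p)$ is affine in each $p_k$ separately, since each of its blocks contains $p_k$ in at most one factor. For a polytope $\PP$ with $\nv$ vertices, $\gamma_L$ is then attained at a vertex trajectory. So $\gamma$ can be found to accuracy $\eps$ by \emph{enumeration} of $\nv^{\ell(\eps)}$ trajectories.

The sampling-based test draws $p^1,\dots,p^{\Ns}\in\PP^T$ and checks the dissipation inequality along each of them. For a fixed scheduling trajectory, a noise-free and persistently exciting data-dictionary of \eqref{eq:io} represents exactly the trajectories that start at rest \cite[Prop.~1, Thm.~1]{V}. The infimum of the gain bounds that pass the test is therefore
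\begin{equation}
\hat\gamma=\max_{1\le i\le\Ns}g(p^i)\le\gamma .
\end{equation}
We call $\Nb=\Ns T$, the total number of sampled values, the \emph{budget} of the test.

\subsubsection*{Problem statement}
Given a system and a sampling law, how large must the budget be for $\hat\gamma\ge\gamma-\eps$ to be likely, and how does this compare with enumeration?

\section{Transfer matrices of worst-case trajectories}\label{sec:ham}
In this section and the next, all sampled values are independent and have an arbitrary law $\nu$ on $\PP$.

\begin{assumption}[Nondegeneracy]\label{ass:nd}
\mbox{}
\begin{enumerate}
\item[(i)] At every point of $\supp\nu$, we have $\|D\|<\gamma$, and $A+B(\gamma^2I-D^\top D)^{-1}D^\top C$ is nonsingular.
\item[(ii)] Some periodic trajectory with values in $\supp\nu$ has gain less than $\gamma$.
\end{enumerate}
\end{assumption}

For $D=0$, item (i) asks that $A$ is nonsingular. For \eqref{eq:io} with $b_0=0$, this means that $a_n$ is nonsingular. Item (ii) holds as soon as two frozen systems in $\supp\nu$ have different $\mathcal H_\infty$ norms. If it fails, then $\gamma$ is the $\mathcal H_\infty$ norm of every such frozen system.

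\subsection{Hamiltonian representation}
For a level $\sigma>0$, we supplement \eqref{eq:ss} with
\begin{equation}\label{eq:adj}
\lambda_k=A_k^\top\lambda_{k+1}+C_k^\top y_k,\quad \sigma^2u_k=B_k^\top\lambda_{k+1}+D_k^\top y_k .
\end{equation}
With $x_1=0$ and $\lambda_{L+1}=0$, these equations say that $\cT^\top\cT u=\sigma^2u$. Elimination of $u_k$ gives
\[
x_{k+1}=\tilde A_kx_k+\tilde G_k\lambda_{k+1},\qquad \lambda_k=\tilde A_k^\top\lambda_{k+1}+\tilde Q_kx_k,
\]
where $\tilde G$ and $\tilde Q$ are symmetric and $\tilde A=A+B(\sigma^2I-D^\top D)^{-1}D^\top C$. By Assumption~\ref{ass:nd}(i), for $\sigma$ near $\gamma$ and $p_k\in\supp\nu$ this is a recursion
\begin{equation}\label{eq:rec}
z_{k+1}=M(p_k,\sigma)z_k,\qquad z_k=(x_k,\lambda_k)\in\R^{2d}.
\end{equation}
The matrix $M$ is symplectic, and $M^{\pm1}$ is bounded and Lipschitz in $\sigma$, uniformly on $\supp\nu$. A \emph{word} is a finite sequence $w=(p_1,\dots,p_L)$ in $\supp\nu$. We put $M_w=M(p_L,\gamma)\cdots M(p_1,\gamma)$ and denote the semigroup of all $M_w$ by $\cS$.

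The finite-horizon error limits the cancellation that can occur in these products.

\begin{lemma}[Bound on cancellation]\label{lem:canc}
Suppose Assumptions~\ref{ass:stab} and~\ref{ass:nd} hold and $\Delta_L>0$. For words $w_1,w_2$ of total length at most $L$,
\begin{equation}\label{eq:canc}
\|\ex{}(M_{w_2}M_{w_1})\|\ge c\,\Delta_L^{5d}\,\|\ex{}M_{w_2}\|\,\|\ex{}M_{w_1}\| .
\end{equation}
\end{lemma}
\begin{proof}
Take a word $w$ of length at most $L$, and mark terminal values by a subscript $+$. Consider \eqref{eq:ss} and \eqref{eq:adj} at level $\gamma$, with prescribed $x_1$ and $\lambda_+$, and with a jump $\xi$ added to the state at one time instant. These equations reduce to $(\gamma^2I-\cT^\top\cT)u=f$, where $\|f\|\le K(|x_1|+|\lambda_+|+|\xi|)$ by Assumption~\ref{ass:stab}. Since $\gamma^2I-\cT^\top\cT\succeq\gamma\Delta_LI$, there is a unique solution. The map from $(x_1,\lambda_+,\xi)$ to $z$ has norm at most $E=K/\Delta_L$, and we may take $E\ge1$.

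For $\xi=0$, let $S_w$ be the map $(x_1,\lambda_+)\mapsto(x_+,\lambda_1)$, so that $\|S_w\|\le E$. Let $X_w$ be the lower right $d\times d$ block of $M_w$. The map $Y:(x_1,\lambda_1)\mapsto(x_1,\lambda_+)$ is invertible, and $\det Y=\det X_w$. Up to a permutation of rows,
\[
\begin{bmatrix}I\\M_w\end{bmatrix}=\begin{bmatrix}I\\S_w\end{bmatrix}Y .
\]
Comparing maximal minors shows that every minor of $M_w$ is $\pm\det X_w$ times a minor of $S_w$. Hence
\begin{equation}\label{eq:minor}
|\det X_w|\le\|\ex{}M_w\|\le KE^{2d}|\det X_w| .
\end{equation}

Now let $w=w_1w_2$, and let $(x,\lambda)$ be the value of $z$ at the junction. If $x_1=0$, then $\lambda=X_{w_1}\lambda_1$ and $x=P_1\lambda$ for a block $P_1$ of $S_{w_1}$. Moreover, $\lambda=P_2x+X_{w_2}^{-1}\lambda_+$ for a block $P_2$ of $S_{w_2}$. Therefore,
\[
X_w=X_{w_2}(I-P_2P_1)X_{w_1}.
\]
With $x_1=\lambda_+=0$ and a jump $\xi$ at the junction, the state after the jump satisfies $(I-P_1P_2)x=\xi$. Thus $\|(I-P_1P_2)^{-1}\|\le E$, and $|\det(I-P_2P_1)|=|\det(I-P_1P_2)|\ge E^{-d}$. Together with \eqref{eq:minor}, this gives \eqref{eq:canc}.
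\end{proof}

\subsection{Slow convergence implies hyperbolicity}
We say that the finite-horizon gains \emph{converge slowly} if
\begin{equation}\label{eq:slow}
\Delta_{L_i}\ge e^{-o(L_i)}\quad\text{along some sequence }L_i\to\infty .
\end{equation}
This is precisely the negation of exponential convergence. In a suitable basis, the matrices $\ex{j}H$, $H\in\cS$, are simultaneously block triangular with irreducible diagonal blocks. We call these diagonal blocks the \emph{factors} of $\ex{j}$, and we write $U(H)$ for the value of a factor $U$ at $H$. The top Lyapunov exponent of a representation $U$ under $\nu$ is denoted by $\chi(U)$; see the Appendix.

The next result plays the role of the Guivarc'h--Raugi theorem \cite{GR}, with \eqref{eq:slow} in place of an irreducibility assumption.

\begin{prop}[Gap between Lyapunov exponents]\label{prop:gap}
Suppose Assumptions~\ref{ass:stab} and~\ref{ass:nd} and \eqref{eq:slow} hold. Then $\ex{d}$ has a strongly irreducible and proximal factor $W$, and
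\[
\chi(W)=\chi(\ex{d})>\max\{\chi(\ex{d-1}),\chi(\ex{d+1})\}.
\]
\end{prop}
\begin{proof}
\emph{Step 1: a hyperbolic element.} Let $w_0$ be one period of the trajectory in Assumption~\ref{ass:nd}(ii), and let $G=M_{w_0}$. Suppose that $G$ has an eigenvalue of modulus one. Then \eqref{eq:rec} has, at level $\gamma$, a nonzero complex solution on $\mathbb Z$ that is multiplied by this eigenvalue in each period. Its input is nonzero, since otherwise stability would give $x=0$ and then $\lambda=0$. From \eqref{eq:ss} and \eqref{eq:adj},
\[
\gamma^2|u_k|^2-|y_k|^2=\lambda_{k+1}^*x_{k+1}-\lambda_k^*x_k ,
\]
so $\|y\|=\gamma\|u\|$ on each period. The response from rest differs from $y$ by a square-summable transient. The periodic trajectory would thus have gain $\gamma$, which is a contradiction.

As $G$ is symplectic, it has exactly $d$ eigenvalues outside the unit circle. Their product $\mu$ is a simple real eigenvalue of $\ex{}G$, and all other eigenvalues have smaller modulus. Let $W$ be the factor of $\ex{d}$ that contains $\mu$. In the rest of the proof, $U$ denotes any other factor of any $\ex{j}$. There are a rank-one projection $\Pi$ and a $\vartheta\in(0,1)$ with
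\begin{equation}\label{eq:prox}
\|\mu^{-m}W(G)^m-\Pi\|\le K\vartheta^m,\quad \|\mu^{-m}U(G)^m\|\le K\vartheta^m .
\end{equation}
In particular, $W$ is proximal.

\emph{Step 2: consequences of slow convergence.} We claim that, for every $H\in\cS$,
\begin{equation}\label{eq:claims}
\rho(W(H))=\rho(\ex{}H),\qquad \Pi\, W(H)\,\Pi\ne0 .
\end{equation}
Let $r=4^d$ be the size of $\ex{}H$. By the Cayley--Hamilton theorem, every $r\times r$ matrix satisfies $\|Z^r\|\le2^r\rho(Z)\|Z\|^{r-1}$, cf.\ \cite{Bo}. Fix a word for $H$, and let $m=m_i$ be the largest integer for which $(G^mH^m)^r$ has length at most $L_i$. By \eqref{eq:canc} and \eqref{eq:slow}, the matrix $Z=\ex{}(G^mH^m)$ satisfies $\|Z^r\|\ge e^{-o(m)}\|Z\|^r$. So $\rho(Z)\ge e^{-o(m)}\|Z\|$, and one more use of \eqref{eq:canc} gives
\[
\rho(\ex{}(G^mH^m))\ge e^{-o(m)}|\mu|^m\rho(\ex{}H)^m .
\]
The left-hand side is the largest spectral radius of a factor. By \eqref{eq:prox}, a factor $U$ contributes at most $e^{o(m)}(\vartheta|\mu|)^m\rho(\ex{}H)^m$, and $W$ contributes at most $e^{o(m)}|\mu|^m\rho(W(H))^m$. This proves the first claim.

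The same argument gives $\rho(\ex{}(G^mH))\ge e^{-o(m)}|\mu|^m$, and again only $W$ can contribute this much. If $\Pi W(H)\Pi=0$, then \eqref{eq:prox} gives $\|W(G^mH)^2\|=O(|\mu|^{2m}\vartheta^m)$. This is a contradiction, which proves the second claim.

\emph{Step 3: $W$ is strongly irreducible.} Suppose that $W(\cS)$ permutes finitely many nonzero proper subspaces $V_1,\dots,V_s$. We may take them to form one orbit and to have the least possible dimension. Their pairwise intersections are then trivial. By irreducibility, they span the whole space, so $s\ge2$. A power of $G$ fixes each $V_i$, so $\Pi V_i\subset V_i$ by \eqref{eq:prox}. It follows that one of them, say $V_1$, contains the range of $\Pi$, and that the others lie in its kernel. An $H\in\cS$ that maps $V_1$ to $V_2$ then contradicts \eqref{eq:claims}.

\emph{Step 4: $W$ dominates $U$.} The span of $U(\cS)$ is an algebra that contains $I$ and acts irreducibly. It is therefore simple, and the form $(Z,Z')\mapsto\tr ZZ'$ is nondegenerate on it. Choose $H_1,\dots,H_s\in\cS$ whose images span this algebra. For all $H\in\cS\cup\{I\}$, \eqref{eq:claims} gives
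\begin{multline}\label{eq:dom}
\|U(H)\|\le K\max_i|\tr U(HH_i)|\\ \le K\max_i\rho(W(HH_i))\le K_1\|W(H)\|,
\end{multline}
with a constant $K_1$.

\emph{Step 5: the domination is strict.} Let $W_k$ be the image under $W$ of the product of the first $k$ random matrices, and let $v_0$ be a unit vector in the range of $\Pi$. By Step~3 and (F2) in the Appendix, there is a $\kappa>0$ for which the event
\[
\Omega=\{|W_kv_0|\ge2\kappa\|W_k\|\text{ for all }k\ge0\}
\]
has positive probability. On $\Omega$, we have $|W_kv|\ge\kappa\|W_k\|$ for all unit vectors $v$ within distance $\kappa$ of $\pm v_0$.

Draw a unit vector $v$, up to sign and independently of the scheduling, from a stationary law of the projective action of $W$. The support of this law is invariant, so it spans the space. After reducing $\kappa$, the event $|\Pi v|\ge\kappa$ has positive probability. By \eqref{eq:prox}, we can fix $m$ so large that the following holds for $w=w_0^m$ and for all words $w$ of the same length $l$ in a neighborhood of it. Whenever $|v|=1$ and $|\Pi v|\ge\kappa$, the direction of $W(M_w)v$ is within $\kappa$ of $\pm v_0$, and
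\begin{equation}\label{eq:run}
\|U(M_w)\|\le\tfrac{\kappa}{2K_1}|W(M_w)v| .
\end{equation}

Call a time $t$ \emph{marked} if the direction $v'$ of $W_tv$ satisfies $|\Pi v'|\ge\kappa$, the next $l$ scheduling values lie in this neighborhood, and the scheduling after them belongs to $\Omega$. These three events are independent and have positive probability. By stationarity and Birkhoff's theorem, there are, with positive probability, marked times $t_1<t_2<\cdots$ with $t_{i+1}-t_i\ge l$ and $t_i=O(i)$.

The product from $t_i$ to $t_{i+1}$ has the form $HM_w$, with $w$ as above. By \eqref{eq:dom}, \eqref{eq:run} and the definition of $\Omega$,
\[
\|U(HM_w)\|\le\tfrac{\kappa}{2}\|W(H)\|\,|W(M_w)v'|\le\tfrac12|W(HM_w)v'| .
\]
Multiplying these inequalities shows that the product $H'$ from $t_1$ to $t_{i+1}$ satisfies $\|U(H')\|\le2^{-i}\|W(H')\|$. Hence $\chi(U)<\chi(W)$ for every factor $U\ne W$, and (F1) concludes the proof.
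\end{proof}

The gap implies that a solution of \eqref{eq:rec} is much smaller in the middle of a typical interval than at one of its ends. The argument is in the spirit of the avalanche principle \cite{GS}.

\begin{lemma}[Decay on typical intervals]\label{lem:decay}
Under the conditions of Proposition~\ref{prop:gap}, there is an $a>0$ with the following property. Let $M_-$ and $M_+$ be the matrices of two independent random words of length $m$. For all large $m$, with probability at least $1-e^{-am}$,
\begin{equation}\label{eq:good}
|z|\le e^{-am}\big(|M_-^{-1}z|+|M_+z|\big)\quad\text{for all }z\in\R^{2d}.
\end{equation}
\end{lemma}
\begin{proof}
Let $|z|=1$, and let $\iota$ be the adjoint of exterior multiplication by $z$. Both maps have norm at most one, and every $d$-vector $\eta$ satisfies $\eta=z\wedge\iota\eta+\iota(z\wedge\eta)$. For $\eta=(\ex{d}M_-)\zeta$, we have
\begin{align*}
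(\ex{d}M_+)(z\wedge\iota\eta)&=M_+z\wedge(\ex{d-1}M_+)\iota\eta,\\
z\wedge\eta&=(\ex{d+1}M_-)(M_-^{-1}z\wedge\zeta).
\end{align*}
Therefore,
\begin{multline*}
\|\ex{d}(M_+M_-)\|\le|M_+z|\,\|\ex{d-1}M_+\|\,\|\ex{d}M_-\|\\
+|M_-^{-1}z|\,\|\ex{d}M_+\|\,\|\ex{d+1}M_-\| .
\end{multline*}
Let $8b>0$ be the gap in Proposition~\ref{prop:gap}. We apply (F1) to $\ex{j}$ and (F3) to $W$. Outside an event of probability $Ke^{-cm}$, this gives $\|\ex{j}M_\pm\|\le e^{m(\chi(\ex{j})+b)}$ for all $j$, and $\|\ex{d}(M_+M_-)\|\ge e^{2m(\chi(\ex{d})-b)}$. Then \eqref{eq:good} holds with $4b$ in place of $a$, so any small enough $a$ will do.
\end{proof}

\section{Sampling from an arbitrary law}\label{sec:iid}
We can now prove the main result. It makes no assumption on the worst-case trajectory or on the rate at which $\gamma_L$ converges.

\begin{theorem}[Lifshitz tail of the sampled gain]\label{thm:main}
Suppose Assumptions~\ref{ass:stab} and~\ref{ass:nd} hold. For every $\delta>0$, there are $c,\eps_0>0$ such that, for all $0<\eps\le\eps_0$ and all $\Ns$ and $T$,
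\begin{equation}\label{eq:main}
\Pr(\hat\gamma\ge\gamma-\eps)\le\Nb\,\eps^{-\delta}e^{-c\,\ell(2\eps)} .
\end{equation}
\end{theorem}
\begin{proof}
If \eqref{eq:slow} fails, then $\ell(2\eps)\le K\log(1/\eps)$, and the right-hand side of \eqref{eq:main} is at least one for $c\le\delta/K$. So assume \eqref{eq:slow}, let $\eps$ be small, and consider one random trajectory $p\in\PP^T$.

Let $\Lambda\ge2$ bound the norms of $M^{\pm1}$ and their Lipschitz constants in $\sigma$, and put $m=\lfloor\log(1/\eps)/(2\log\Lambda)\rfloor$. If the level changes from $\gamma$ to $\sigma\in[\gamma-\eps,\gamma]$, then a product of $m$ matrices $M^{\pm1}$ changes by at most $m\Lambda^m\eps\le1$. Call a time $k$ \emph{good} if \eqref{eq:good} holds for the $m$ steps before it and the $m$ steps after it. At a good time, every solution of \eqref{eq:rec} at every such level satisfies $|z_k|\le e^{-am}(|z_{k-m}|+|z_{k+m}|+2|z_k|)$, and hence
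\begin{equation}\label{eq:step}
|z_k|\le e^{-am/2}\max\{|z_{k-m}|,|z_{k+m}|\}.
\end{equation}

Fix an integer $r$, independent of $\eps$, with $e^{-amr/2}\le\eps^2$. Divide $[1,T]$ into consecutive cells of $2rm$ steps and a remainder. Call a cell with center $k$ \emph{opaque} if all times $k+jm$ with $|j|<r$ are good. These events are independent for different cells. By Lemma~\ref{lem:decay}, each fails with probability at most $2re^{-am}\le e^{-am/2}$. Iterating \eqref{eq:step} $r$ times shows that the center of an opaque cell satisfies
\begin{equation}\label{eq:center}
|z_k|\le\eps^2\max_{|j|\le r}|z_{k+jm}| .
\end{equation}

Suppose that $\sigma:=g(p)\ge\gamma-\eps$. A unit input with $\cT^\top\cT u=\sigma^2u$ gives a solution of \eqref{eq:rec}, and $\|z\|\le K$ by Assumption~\ref{ass:stab}. Cut $[1,T]$ at the centers of all opaque cells, and let $L$ be the length of the longest piece. On each piece, the output is the response from rest plus the free response to the state at its left end. By \eqref{eq:center}, the squared norms of these states sum to at most $K\eps^4$. Hence
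\[
\gamma-\eps\le\|y\|\le\gamma_L+K\eps^2 ,
\]
so that $\Delta_L\le2\eps$ and $L\ge\ell(2\eps)$.

The longest piece thus contains at least $\ell(2\eps)/(2rm)-2$ consecutive cells, none of which is opaque. A union bound over the position of these cells and over the $\Ns$ trajectories gives
\[
\Pr(\hat\gamma\ge\gamma-\eps)\le\Nb\,e^{am-a\ell(2\eps)/(4r)}\le\Nb\,\eps^{-K}e^{-c\ell(2\eps)} .
\]
A probability that is at most $s$ is also at most $s^t$ for $0<t\le1$. Taking $t=\min\{1,\delta/K\}$ yields \eqref{eq:main}.
\end{proof}

Let $N^\star(\eps)$ be the least budget, over all $\Ns$ and $T$, for which $\Pr(\hat\gamma\ge\gamma-\eps)\ge\frac12$. By \emph{vertex sampling}, we mean that $\nu$ is uniform on the vertices of a polytope $\PP$.

\begin{corollary}[Sampling vs.\ enumeration]\label{cor:enum}
Suppose that \eqref{eq:ss} depends affinely on $p_k$, that $\PP$ is a polytope, and that Assumptions~\ref{ass:stab} and~\ref{ass:nd} hold. For all small $\eps$,
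\begin{equation}\label{eq:enum}
\nv^{\ell(2\eps)}\le\big(2N^\star(\eps)/\eps\big)^K .
\end{equation}
For vertex sampling, also $N^\star(\eps)\le\ell(\eps)\nv^{\ell(\eps)}$. In that case, $N^\star(\eps)$ is polynomially bounded in $1/\eps$ if and only if $\gamma_L$ converges exponentially.
\end{corollary}
\begin{proof}
Inequality \eqref{eq:enum} is \eqref{eq:main} with $\delta=1$. With $T=\ell(\eps)$ and $\Ns=\nv^T$, vertex sampling finds an optimal trajectory with probability at least $1-e^{-1}$. By these two bounds, $N^\star$ is polynomially bounded if and only if $\ell(\eps)=O(\log(1/\eps))$.
\end{proof}

\begin{remark}[Nature of the bound]
Complexity lower bounds usually exhibit a family of hard systems. In contrast, \eqref{eq:enum} holds for each individual system that satisfies the assumptions, even if $\nu$ is tailored to that system. The law may not change with $\eps$, and the proof gives no numerical value for $c$.
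\end{remark}

\section{Sampling from a law with a density}\label{sec:dens}
The test in \cite{V} is proposed with uniformly distributed samples. For such laws a stronger bound holds, by a different argument that needs neither stability nor independence. In this section, the system is \eqref{eq:io}, and $\PP$ is convex and contains a ball of radius $r_0>0$, which we center at the origin. The \emph{depth} of a point of $\PP$ is
\[
h(p_k)=\max\{t\in[0,1]:p_k\in(1-t)\PP\}.
\]
The scheduling-dependent coefficients are collected in $E_i=[\,a_{i,1}\ b_{i,1}\ \cdots\ a_{i,\np}\ b_{i,\np}]$.

\begin{assumption}[Rank conditions]\label{ass:rank}
\mbox{}
\begin{enumerate}
\item[(i)] The matrix $\sum_{i=1}^nE_i\zeta^i$ has full row rank for all complex $\zeta\ne0$.
\item[(ii)] There is an $\nc$ such that the block row $[\,\cT_{k,k-\nc}\ \cdots\ \cT_{k,k-1}]$ has full row rank for all $k>\nc$ and all $p$.
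\end{enumerate}
\end{assumption}

For one input, one output and one scheduling variable, item (i) says that $\sum_ia_{i,1}\zeta^i$ and $\sum_ib_{i,1}\zeta^i$ have no common nonzero root. Item (ii) then holds if $b_0=0$ and $b_1$ does not vanish on $\PP$. Both hold in Examples~I and~II of \cite{V}.

\subsection{Strict dissipation in the interior}
Write $\cT=\cA^{-1}\cB$, where the nonzero blocks are $\cA_{k+i,k}=a_i(p_k)$ and $\cB_{k+i,k}=b_i(p_k)$ for $0\le i\le n$, with $a_0=I$. Then $g(p)\le\gamma_L$ if and only if the quadratic form
\[
\cQ(\psi)=\gamma_L^2\|\cA^\top\psi\|^2-\|\cB^\top\psi\|^2
\]
is nonnegative. We extend $\psi$ by zero outside the horizon and put $(E\psi)_k=\sum_{i=1}^nE_i^\top\psi_{k+i}$.

\begin{lemma}[Gain from randomization]\label{lem:dither}
Suppose Assumption~\ref{ass:rank}(ii) holds. For $p\in\PP^{L'}$ with $L'\le L$,
\begin{equation}\label{eq:dither}
\cQ(\psi)\ge c\sum_{\nc<k\le L'}h(p_k)\,|(E\psi)_k|^2 .
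\end{equation}
\end{lemma}
\begin{proof}
Let $\xi_k\in\PP$ be independent random vectors. With probability $h(p_k)$, let $\xi_k$ be uniform on the sphere of radius $r_0$, and otherwise let $\xi_k=p_k/(1-h(p_k))$. Then $\xi_k$ has mean $p_k$ and covariance at least $h(p_k)r_0^2I/\np$.

Put $v=\cA(p)^\top\psi$ and $F(\xi)=\cT(\xi)^\top v$, so that $F(p)=\cB(p)^\top\psi$. Since $F$ is affine in each $\xi_k$, the terms of its expansion around $p$ that involve different sets of time instants are uncorrelated. Keeping only the terms of order zero and one gives
\[
\gamma_L^2\|v\|^2\ge\mathrm E\|F(\xi)\|^2\ge\|F(p)\|^2+\frac{r_0^2}{\np}\sum_{k,j}h(p_k)\|\partial_{k,j}F(p)\|^2 .
\]
We have $\partial_{k,j}F(p)=(\partial_{k,j}\cB)^\top\psi-\cT^\top(\partial_{k,j}\cA)^\top\psi$. Let $f=\sum_{i\ge1}a_{i,j}^\top\psi_{k+i}$ and $f'=\sum_{i\ge1}b_{i,j}^\top\psi_{k+i}$. The derivative equals $f'-b_0^\top f$ at time $k$, and $-\cT_{k,l}^\top f$ at times $l<k$. For $k>\nc$, Assumption~\ref{ass:rank}(ii) and compactness bound its squared norm from below by $c(|f|^2+|f'|^2)$. Summing over $j$ gives \eqref{eq:dither}.
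\end{proof}

\subsection{Extension to long horizons}
We combine the bounds \eqref{eq:dither} on overlapping windows by the IMS localization formula \cite{CFKS}; see \cite{CCL} for a related use of smooth weights for band operators. The weights are allowed to vary only where the scheduling has positive depth, so that \eqref{eq:dither} covers the whole localization error.

\begin{theorem}[Extension of a finite-horizon bound]\label{thm:ext}
Suppose Assumption~\ref{ass:rank} holds. There are an integer $m$ and a constant $K_0$, depending only on \eqref{eq:io} and $\PP$, such that the following holds for all $T$ and all $L\ge3m$, with $J=\lfloor L/(3m)\rfloor$ and $K_L=K_0(1+\gamma_L)$.
\begin{enumerate}
\item[(i)] Divide $[1,T]$ into consecutive blocks of $m$ steps, and these into consecutive groups of $J$ blocks. Let $h_s$ be the smallest depth of $p\in\PP^T$ in block $s$. If $\sum_s\sqrt{h_s}\ge K_L$ in every complete group, then $g(p)\le\gamma_L$.
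\item[(ii)] Let the scheduling values be drawn one after another, such that $\Pr(h(p_k)\le t\mid\text{earlier draws})\le\beta t$ for all $t>0$. Then
\begin{equation}\label{eq:dens}
\Pr(\hat\gamma>\gamma_L)\le\Nb\big(4K_L\sqrt{m\beta}/J\big)^J .
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
We first prove item (i). By Assumption~\ref{ass:rank}(i) and the Smith form, $\sum_iE_i\zeta^i$ has a right inverse that is a Laurent polynomial. So there is a $q\ge\max\{n,\nc\}$ such that $\psi_k$ is a fixed linear function of the values $(E\psi)_l$ with $|l-k|\le q$. Put $m=4q$, and let $\|\psi\|_s$ be the norm of $\psi$ on the middle $2q$ steps of block $s$. Then
\begin{equation}\label{eq:bez}
\|\psi\|_s^2\le K\sum_{l\text{ in block }s}|(E\psi)_l|^2 .
\end{equation}

Number the groups $0,1,2,\dots$. Let $\theta_k$ be zero on group $0$, and let it change only at the midpoints of the blocks in the later complete groups. There it increases by
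\[
\omega_s=\frac{\pi}{2}\,\frac{\sqrt{h_s}}{\sum_{s'}\sqrt{h_{s'}}}\le\frac{\pi\sqrt{h_s}}{2K_L},
\]
where $s'$ runs over the group of $s$. Each such group raises $\theta$ by $\pi/2$. Define $\varphi_j(k)=\cos(\theta_k-j\pi/2)$ if $|\theta_k-j\pi/2|\le\pi/2$, and $\varphi_j(k)=0$ otherwise. For $|k-l|\le n$, at most one jump lies between $k$ and $l$, so $\sum_j\varphi_j(k)\varphi_j(l)=\cos(\theta_k-\theta_l)$.

The blocks $\cQ_{k,l}$ of the form $\cQ$ on $[1,T]$ vanish for $|k-l|>n$ and have norm at most $K(1+\gamma_L)^2$. Hence
\begin{align}
\cQ(\psi)-\sum_j\cQ(\varphi_j\psi)&=\sum_{k,l}\big(1-\cos(\theta_k-\theta_l)\big)\psi_k^\top\cQ_{k,l}\psi_l\notag\\
&\ge-\frac{K}{K_0^2}\sum_sh_s\|\psi\|_s^2, \label{eq:ims}
\end{align}
where $s$ runs over the blocks of the complete groups other than group $0$.

The weight $\varphi_j$ is supported in groups $j$ and $j+1$. Consider the part of $[1,T]$ that consists of these groups and the preceding block. This window has length at most $(2J+1)m\le L$, and $\cQ(\varphi_j\psi)$ equals the corresponding form on the window. So Lemma~\ref{lem:dither} and \eqref{eq:bez} apply to each $\varphi_j\psi$. Since $\sum_j\varphi_j^2=1$, they give
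\[
\sum_j\cQ(\varphi_j\psi)\ge c\sum_sh_s\|\psi\|_s^2 .
\]
For $K_0^2\ge K/c$, this and \eqref{eq:ims} yield $\cQ\ge0$, i.e., $g(p)\le\gamma_L$.

We now prove item (ii). We may assume that the bound is less than one. If a group violates the condition in (i), then at least $J/2$ of its blocks have $h_s\le4K_L^2/J^2$. Given the earlier draws, a block has this property with probability at most $4m\beta K_L^2/J^2$. So a group violates the condition with probability at most $2^J(4m\beta K_L^2/J^2)^{J/2}$. There are at most $\Nb$ groups, which gives \eqref{eq:dens}.
\end{proof}

Item (ii) covers every sampler with bounded conditional densities, including adaptive ones. For the uniform law on $\PP$, it holds with $\beta=\np$.

\begin{remark}[What $L$-dissipativity guarantees]
If the scheduling of the plant itself is random, then \eqref{eq:dens} is a performance guarantee. For $\gamma<\infty$ and large $L$, the bound $\gamma_L$ remains valid for all inputs during $L^{cL}$ time steps, except with probability $L^{-cL}$.
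\end{remark}

\subsection{Convergence rates}
For LTI systems, $\Delta_L$ typically decays as $L^{-2}$ \cite{BG}. In such a regime, the preceding bounds are sharp in order.

\begin{corollary}[Exact order of the sampling error]\label{cor:rates}
Consider \eqref{eq:io} on a polytope $\PP$ with nonempty interior. Suppose Assumption~\ref{ass:stab} holds and $\Delta_L\asymp L^{-\alpha}$ for some $\alpha>0$. Let $\Nb\to\infty$ with $T\ge\log\Nb$. Then, with probability tending to one:
\begin{enumerate}
\item[(i)] for vertex sampling, under Assumption~\ref{ass:nd},
\[\gamma-\hat\gamma\asymp(\log\Nb)^{-\alpha};\]
\item[(ii)] for uniform sampling on $\PP$, under Assumption~\ref{ass:rank},
\[\gamma-\hat\gamma\asymp(\log\log\Nb/\log\Nb)^{\alpha}.\]
\end{enumerate}
\end{corollary}
\begin{proof}
For the lower bounds, use \eqref{eq:main} with $\eps=(K\log\Nb)^{-\alpha}$, and \eqref{eq:dens} with $L=\lceil K\log\Nb/\log\log\Nb\rceil$. For large $K$, both probabilities tend to zero.

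For the upper bounds, let $L\le T$, and let $p^\star$ be a vertex trajectory that attains $\gamma_L$. The samples contain at least $\Nb/(2L)$ disjoint windows of length $L$. In (i), take $L=\lfloor c\log\Nb\rfloor$ with small $c$. Each window equals $p^\star$ with probability $\nv^{-L}\ge\Nb^{-1/2}$, so some window does so with probability tending to one.

In (ii), take $L=\lfloor c\log\Nb/\log\log\Nb\rfloor$ and $t=L^{-\alpha}$. Each window lies in $(1-t)p^\star+t\PP^L$ with probability $t^{\np L}\ge\Nb^{-1/2}$. On such a window, the system matrices differ from those along $p^\star$ by at most $Kt$. By Assumption~\ref{ass:stab}, its gain is then at least $\gamma_L-Kt$.
\end{proof}

Thus, beyond $\log\Nb$, a longer horizon $T$ affects the order of the error only through the product $\Ns T$.

\section{Examples}\label{sec:ex}
All examples have the form $y_{k+1}=a(p_k)y_k+b(p_k)u_k$, with affine $a$ and $b$ and with $\PP=[-1,1]$.

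\subsection{Example I: Logarithmic convergence}
Let $a(p_k)=\frac12+\frac14p_k$ and $b=1$. The entries of $\cT(p)$ are nonnegative and nondecreasing in $p$, so $\gamma_L$ is attained for the constant pole $\bar a=\frac34$. For $y\in\R^L$ with $y_1=0$,
\begin{multline*}
\sum_{k=2}^L(y_k-\bar ay_{k-1})^2=(1-\bar a)^2\|y\|^2\\+\bar a\sum_{k=2}^L(y_k-y_{k-1})^2+\bar a(1-\bar a)y_L^2 .
\end{multline*}
Minimizing over unit vectors gives $\gamma_L^{-2}-\frac1{16}\asymp L^{-2}$. Hence $\gamma=4$ and $\Delta_L\asymp L^{-2}$. All three assumptions hold, so Corollary~\ref{cor:rates} applies with $\alpha=2$. This monotone case is the classical Lifshitz tail.

\subsection{Example II: Assumption~\ref{ass:nd}(ii) cannot be dropped}
Let $a(p_k)=\frac12p_k$ and $b=1$. The matrices $\cT(p)$ of all vertex trajectories agree up to sign changes of rows and columns. A single vertex sample therefore has error $\Delta_T\asymp T^{-2}$, and \eqref{eq:main} fails. For vertex sampling, all other conditions of Theorem~\ref{thm:main} hold.

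\subsection{Example III: The factor $\eps^{-\delta}$ cannot be dropped}
Let $(a,b)=(\frac1{10},\frac{\sqrt{19}}5)$ at $p_k=1$, and $(a,b)=(\frac25,\frac25)$ at $p_k=-1$. The two frozen gains differ, so Assumptions~\ref{ass:stab} and~\ref{ass:nd} hold. At both vertices $4a^2+b^2=\frac45$, which gives
\[
u_k^2-y_k^2=\tfrac54(y_{k+1}^2-y_k^2)+\tfrac{5a^2}{b^2}\,(y_{k+1}-2^{p_k}y_k)^2 .
\]
Summing from $y_1=0$ shows that $\gamma_L\le1-K^{-L}$. On the other hand, the trajectory with $y_2=1$ and $y_{k+1}=2^{p_k}y_k$ for $k\ge2$ shows that
\[
1-g(p)^2\le K(1+y_{T+1}^2)\big/\max_{k\le T}y_k^2 .
\]
Under vertex sampling, $\log_2y_k$ is a simple random walk. For large $T$, its maximum exceeds both of its end values by $c\sqrt T$ with probability at least $\frac12$. Hence $\gamma=1$ and $N^\star(\eps)=O(\log^2(1/\eps))$, whereas $\ell(2\eps)\ge c\log(1/\eps)$. So \eqref{eq:main} would be false without the factor $\eps^{-\delta}$. This is the mechanism behind Dyson's singularity \cite{Dy} and the example in \cite{BLS}. Proposition~\ref{prop:gap} shows that, under our assumptions, it can occur only when $\gamma_L$ converges exponentially.

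\section{Conclusions and future work}\label{sec:concl}
For every stable and nondegenerate LPV system, the budget that i.i.d.\ sampling needs to approach the worst-case $\ell_2$-gain is, up to an arbitrarily small power of the accuracy, exponential in the horizon that an exact finite-horizon test needs. For shifted-affine systems that satisfy two rank conditions, uniform sampling is subject to a stronger limit, and a finite-horizon bound remains valid along trajectories that enter the interior of the scheduling set often enough. A sampled gain that barely changes with the horizon or the number of samples is therefore weak evidence that the worst case has been found.

The results concern noise-free data and a worst case without rate bounds. They express the sampling error in terms of $\Delta_L$ and do not determine $\Delta_L$ itself. Open questions include the removal of Assumption~\ref{ass:nd}(i), effective constants in Theorem~\ref{thm:main}, and correlated sampling of vertices.

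\appendix[Products of random matrices]
Let $U_k$ be the product of $k$ i.i.d.\ invertible real matrices, with new matrices entering on the left. Let their law have compact support in the general linear group. The semigroup generated by this support is \emph{strongly irreducible} if it permutes no finite family of nonzero proper subspaces. We call it \emph{proximal} if it contains a matrix with a simple eigenvalue of strictly largest modulus. We use the following facts.
\begin{enumerate}
\item[(F1)] Almost surely, $k^{-1}\log\|U_k\|$ converges to $\chi(U)=\inf_kk^{-1}\mathrm E\log\|U_k\|$ \cite[Part~A, Ch.~I]{BL}. For block triangular matrices, $\chi(U)$ is the largest exponent of a diagonal block \cite{FK}. Splitting the product into long pieces of equal length and using Hoeffding's inequality shows that, for each $b>0$, $\Pr(\log\|U_k\|>k(\chi(U)+b))$ decays exponentially in $k$.
\item[(F2)] In the strongly irreducible and proximal case, $\inf_k|U_kv|/\|U_k\|>0$ almost surely, for each $v\ne0$ \cite[Part~A, Sec.~III.3]{BL}.
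\item[(F3)] In the same case, $\Pr(|\log\|U_k\|-k\chi(U)|>kb)$ decays exponentially in $k$, for each $b>0$. This is Le Page's large deviation theorem \cite[Part~A, Sec.~V.6]{BL}.
\end{enumerate}

\end{document}
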